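\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{center}
{\LARGE\bfseries A Bounded Replay Finds the Hidden Arm:\\[3pt]
Consistent Adversaries, Block Contrasts,\\[3pt]
and the Price of a Private Count\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
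\begin{quotation}\noindent
In the hidden bandit problem of Feige, Koren and Tennenholtz, a player may stay on an arm or try to leave it, and is never told which arm she holds. The adversary is \emph{consistent} if the two arms differ by a fixed offset while their common level moves arbitrarily. Against such an adversary, players who forget the past at every switch have optimal regret $\Theta(T/\log T)$. The rate for unrestricted players was left undetermined. We prove three results. First, reweighting the blocks of a bounded sequence by a density ratio of $1.01$ at each scale reaches places where the sequence is flat to within $O(1/\log T)$ at most scales. The reweighting is the one that attains the CVaR of the block means, an idea taken from Li's theory of trading under bounded recurrence. Second, we deduce that the minimax regret against consistent adversaries is $\Theta(T\log(1/p)/\log^2T)$, where $p$ is the probability that a switch from the worse arm succeeds. The algorithm does not know the offset and tolerates noisy rewards. Third, the same block statistics show that every $(\varepsilon,\delta)$-differentially private counter errs by $\Omega\big(\varepsilon^{-1}\log T\sqrt{\min\{\log T,\log(\varepsilon/\delta)\}}\big)$ at a constant expected fraction of the times. Under pure privacy, the binary tree mechanism therefore has the optimal order of mean squared error among all mechanisms.
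\end{quotation}

\tableofcontents

\section{Introduction}

\subsection{The question}
Two arms pay $r_t$ and $r_t-\Delta$ in round $t$. Both rewards lie in $[0,1]$, and nothing else is known about $r$ or $\Delta$. The player sees only her own reward. When she asks to switch, she does not learn whether she has moved.

\begin{quote}
\emph{How small an offset can be hidden in a bounded sequence of length $T$?}
\end{quote}

A successful switch leaves a step of height $\Delta$ in the observed rewards. The player cannot average many such steps, because every switch puts her position in doubt again. She must detect a single step, against a background designed to conceal it.

Feige, Koren and Tennenholtz \cite{fkt} introduced this game to study bandit learning against policies with an internal state. They singled out the constant offset as a natural special case, and solved it for \emph{semi-Markovian} players, who use only the rewards seen since their last switch. The rate for those players is $\Theta(T/\log T)$. This leaves open whether memory helps, and by how much. We show that it gains exactly one more factor of $\log T$.

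\subsection{The borrowed idea and its new use}
Li \cite{li} models a trader's future as a replay of historical blocks in which no block receives more than $\Lambda$ times its historical weight. The worst such future has risk equal to the $\mathrm{CVaR}_{1/\Lambda}$ of the block risks. This exceeds their mean by a premium that measures their dispersion.

We give the replay to the player and repeat it at every scale. Each repetition raises the current block mean, in expectation, by the premium. The mean cannot leave $[0,1]$, so the premiums over $n\asymp\log T$ scales sum to at most one. At a typical scale the dispersion is therefore $O(1/n)$. Without the replay, orthogonality gives only $O(1/\sqrt n)$.

The player never computes the reweighting. Its density is at most $\Lambda^n$, a small power of $T$, so uniformly random switching times reach the quiet places often enough. What she needs is a test whose false alarms are rarer still. A sign test on block means provides one.

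\subsection{Two rates}
The table gives the results for fixed $p$ and $\varepsilon$.

\begin{center}\small
\begin{tabularx}{\linewidth}{Xlll}
\toprule
\textbf{Quantity} & \textbf{Earlier bound} & \textbf{Rate} & \textbf{Source}\\
\midrule
Regret against a consistent adversary & $O(T/\log T)$ \cite{fkt} & $\Theta(T/\log^2T)$ & Thm.~\ref{thm:main}\\
Mean squared error of a purely private counter & $\Omega(\log^2T)$ \cite{huu} & $\Theta(\log^3T)$ & Cor.~\ref{cor:dp}\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{A step detector for every bounded sequence} (Theorem~\ref{thm:tails}). It detects a step of height $O(1/n)$ with a probability exponentially larger than its false alarm rate.
\item \textbf{The minimax regret against consistent adversaries} (Theorem~\ref{thm:main}), sharp in both $T$ and $p$. The new half is the algorithm. The lower bound rescales the construction of \cite{ddkp,fkt}.
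\item \textbf{The typical error of private counting} (Theorem~\ref{thm:dp}), for arbitrary mechanisms and with the dependence on $\delta$.
\end{enumerate}

\subsection{The plan of the paper}
Section~\ref{sec:objects} defines the game and the block statistics. Section~\ref{sec:replay} builds the detector, \S\ref{sec:regret} derives the regret, and \S\ref{sec:dp} treats private counting. Section~\ref{sec:limits} records what is not proved. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}

\textbf{Hidden bandits.} For general adversaries, \cite{fkt} gives regret $O(p^{-1/2}T\log\log T/\log^{1/4}T)$ and, at $p=1/2$, a lower bound $\Omega(T/\log^{3/2}T)$. The lower bound adapts the multi-scale random walk of Dekel, Ding, Koren and Peres \cite{ddkp}. Remark~\ref{rem:clip} explains why it does not conflict with our smaller rate. In ordinary bandits, noisy rewards with fixed gaps and a drifting common mean are called stochastically constrained \cite{weiluo,zimmert}. Our upper bound covers that case.

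\textbf{Bounded reweighting.} The duality between CVaR and a bounded density ratio is classical \cite{artzner,ru}. We take from Li \cite{li} its application to contiguous blocks of time, and the reading of the premium as a price on dispersion. That paper considers neither bandits nor privacy.

\textbf{Regularity across scales.} That a bounded sequence has small variance at most scales underlies the local repetition lemma of \cite{fkt} and selective prediction \cite{drucker,qv}. Descending through nested intervals of increasing density is a familiar device in lower bounds for list labelling \cite{bks}. Lemma~\ref{lem:replay} is a randomised descent of this kind, kept close enough to uniform that blind sampling can reproduce it. Our acceptance rule has the form of the exponential mechanism \cite{mt}.

\textbf{Private counting.} The binary tree mechanism \cite{dnpr,css} has mean squared error $O(\varepsilon^{-2}\log^3T)$ under pure privacy. Henzinger, Upadhyay and Upadhyay \cite{huu} prove a lower bound of order $\log^2T$ for arbitrary mechanisms. Arkhipov and Kalinin \cite{ak} record the gap as open. Their lower bounds, and those of Bhowmik and Hasan \cite{bh}, concern matrix mechanisms.

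The closest general result is that of Bairaktari and Larsen \cite{bl}, who use a tree argument to prove that the \emph{maximum} error is $\Omega(\log^{3/2}T)$ under approximate privacy. To our recollection, a later version also obtains $\Omega(\log^2T)$ for the maximum error under pure privacy. Theorem~\ref{thm:dp} concerns the error at a typical time, which a lower bound on the maximum does not control. Averaging over background inputs to remove a mechanism's dependence on the data is a known technique \cite{bdkt,enu}.

\section{The objects}\label{sec:objects}

\subsection{The game}
There is a reference arm, numbered $0$, and a decoy, numbered $1$. Write $A_t$ for the arm held in round $t$. Initially $\Prob(A_0=0)=\pi:=p/(1+p)$. In each round the player chooses \textsf{stay} or \textsf{switch} and then observes the reward of the arm she holds. A switch moves her from the reference to the decoy surely, and from the decoy to the reference with probability $p$. She knows $T$ and $p$, and never observes $A_t$.

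\begin{definition}[Consistent instances]
A \emph{consistent instance} is an offset $\Delta\in(0,1]$ and a sequence $r\in[\Delta,1]^T$, both fixed before play. Arm $i$ pays $r_t-i\Delta$ in round $t$. In a \emph{noisy} consistent instance, the rewards are random variables in $[0,1]$ with these means, independent across rounds. In both cases the regret is $\Delta\sum_{t\le T}\Prob(A_t=1)$.
\end{definition}

Let $\mathcal R(T,p)$ and $\mathcal R^{\rm noisy}(T,p)$ be the minimax regrets over the two classes.

A \emph{redraw} is a switch made with probability $1/(1+p)$. From either arm it lands on the reference with probability $\pi$, so its outcome is independent of the past.

\subsection{Blocks and contrasts}
Let $N=6^n$. Cut $\{1,\dots,N\}$ into six equal consecutive blocks, cut each of these into six, and continue down to single points. For a position $s$ and a level $j\in\{1,\dots,n\}$, let $B_j$ be the block of length $6^{n-j+1}$ containing $s$. Let $i_j\in\{1,\dots,6\}$ index the child of $B_j$ that contains $s$. We write $\Prob_s$ for the uniform law of $s$, under which the digits $i_j$ are independent and uniform.

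Given $y\in\mathbb R^N$, let $m_1,\dots,m_6$ be its means on the children of $B_j$. Put
\[
\bar m_j:=\tfrac16\sum_im_i,\qquad d_j:=\bar m_j-\min_im_i .
\]

\begin{definition}[Contrast]
Level $j$ is \emph{active} if $i_j\in\{2,3,4,5\}$. Its contrast is
\[
C_j(y,s):=\begin{cases}
2m_3-m_1-m_5,& i_j=2,\\
2m_4-m_2-m_6,& i_j=3,\\
m_1+m_5-2m_3,& i_j=4,\\
m_2+m_6-2m_4,& i_j=5,\\
0,& i_j\in\{1,6\}.
\end{cases}
\]
\end{definition}

Write $H_s$ for the unit step, with $H_s(t)=1$ for $t\ge s$ and $H_s(t)=0$ otherwise.

\begin{lemma}[What a contrast reads]\label{lem:contrast}
The contrast is linear in $y$ and vanishes on constants. Moreover:
\begin{enumerate}
\item[(i)] $C_j(H_s,s)=1$ at every active level.
\item[(ii)] Fix $y$. Under $\Prob_s$, given $i_1,\dots,i_{j-1}$, the contrast $C_j(y,s)$ is symmetric about zero and is positive with probability at most $1/3$.
\item[(iii)] $|C_j(y,s)|\le12d_j$, and $\E_s\sum_jC_j(y,s)^2\le36\|y\|_\infty^2$.
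\end{enumerate}
\end{lemma}

The randomness in (ii) belongs to whoever chooses $s$. No assumption on $y$ is involved.

\section{A bounded replay reaches the quiet places}\label{sec:replay}

For $1<\Lambda\le6/5$, the upper tail mean of the six block means is
\begin{equation}\label{eq:cvar}
\mathrm{CVaR}_{1/\Lambda}(m)
:=\max\Big\{\sum_iw_im_i:\ 0\le w_i\le\tfrac\Lambda6,\ \sum_iw_i=1\Big\}
=\bar m_j+(\Lambda-1)d_j .
\end{equation}
The maximum gives weight $1-5\Lambda/6$ to one lowest child and $\Lambda/6$ to each of the others. This is the extremal replay of \cite{li} on six blocks. Let $Q$ be the law of $s$ obtained by descending from the root with these weights.

\begin{lemma}[The premiums share one budget]\label{lem:replay}
For every $y\in[0,1]^N$,
\[
Q\le\Lambda^n\,\Prob_s
\qquad\text{and}\qquad
\E_Q\sum_{j=1}^nd_j\le\frac1{\Lambda-1}.
\]
\end{lemma}

Define the \emph{score} $S(y,s)$ to be the $\lceil n/2\rceil$-th largest contrast among the active levels. Set $S=-\infty$ if there are fewer active levels than that. By Lemma~\ref{lem:contrast}, for all real $a$ and $J$,
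\begin{equation}\label{eq:equiv}
S(y+a+JH_s,s)=S(y,s)+J .
\end{equation}
Fix the constants
\begin{equation}\label{eq:constants}
\gamma:=\frac1{100},\qquad \Lambda:=1+\gamma,\qquad
\theta:=\frac{576}{\gamma n},\qquad
\lambda:=\frac{\gamma n}{\theta}=\frac{\gamma^2n^2}{576}.
\end{equation}

\begin{theorem}[Two tails of the score]\label{thm:tails}
For $n\ge250$ and every $y\in[0,1]^N$,
\[
\boxed{\ \Prob_s\big(S(y,s)>0\big)\le e^{-n/18},
\qquad
\Prob_s\big(S(y,s)\ge-\theta\big)\ge\tfrac12e^{-n/100}.\ }
\]
\end{theorem}

Across an interval of length $\theta\asymp1/n$, the tail of the score falls by a factor $e^{\Omega(n)}$. Its logarithm thus has average slope at least of order $n^2$. This is the origin of $\log^2T$.

\section{Memory is worth one logarithm}\label{sec:regret}

\begin{theorem}[Minimax regret]\label{thm:main}
There are absolute constants $c,C,T_0>0$ such that, for $T\ge T_0$ and $T^{-1/500}\le p\le1/2$,
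\[
\boxed{\ c\,\frac{T\log(1/p)}{\log^2T}\le\mathcal R(T,p)\le\mathcal R^{\rm noisy}(T,p)\le C\,\frac{T\log(1/p)}{\log^2T}.\ }
\]
For every fixed $p\in(0,1)$, both minimax regrets are $\Theta(T/\log^2T)$.
\end{theorem}

\subsection{The algorithm}
Take $n:=\lfloor\frac12\log_7T\rfloor$ and define
\[
w(u):=\exp\big(\lambda(\min\{u,\theta\}-\theta)\big),\qquad w(-\infty):=0 .
\]
A \emph{trial} occupies $N=6^n$ consecutive cells of $n^5$ rounds each. The player repeats the following steps until she commits or the game ends.
\begin{enumerate}
\item Draw a uniform cell $s$. Redraw in the first round of the trial and in the first round of cell $s$. Stay in all other rounds.
\item Let $x\in[0,1]^N$ hold the observed cell averages. With probability $w(S(x,s))$, \emph{commit}: stay for the rest of the game.
\end{enumerate}
If $s=1$ there is only one redraw. No level is then active, so the trial is rejected. The score compares rewards from both sides of the second redraw, which a semi-Markovian player cannot do.

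\begin{proposition}[The cost of committing]\label{prop:upper}
Suppose $n\ge250$. On every noisy consistent instance, the expected number of rounds spent in trials is at most $\sqrt T$, and
\[
\Prob(\text{the player commits to the decoy})\le\frac{72}{p}\exp\big(-\min\{\lambda\Delta,\gamma n\}\big).
\]
\end{proposition}

\subsection{No player does better}

\begin{proposition}[The hidden offset]\label{prop:lower}
Let $\ell:=\lceil\log_2T\rceil+1$, $0<\Delta\le1/4$ and $\omega:=\frac{1-p}{p}e^{-32\Delta\ell^2}$. There is a law on consistent instances with offset $\Delta$ under which, for every player and every $t\le T$,
\[
\Prob(A_t=1)\ge\frac{\omega}{1+\omega}-20^{-\ell}.
\]
\end{proposition}

The two propositions also determine how long identification takes.

\begin{corollary}[Time to find the arm]\label{cor:time}
Let $p=1/2$. As $\Delta\to0$, the least $T$ at which some player achieves $\Prob(A_T=0)\ge0.9$ on every consistent instance with offset $\Delta$ is $\exp(\Theta(\Delta^{-1/2}))$.
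\end{corollary}

\begin{remark}[Clipping changes the rate]\label{rem:clip}
The $\Omega(T/\log^{3/2}T)$ construction of \cite{fkt} also starts from a constant offset. Its tree process has variance of order $1/\log T$ per level. Most values then lie in $[0,1]$, but the extremes do not and must be clipped, after which the offset is no longer constant. Theorem~\ref{thm:main} shows that this loss of consistency cannot be repaired without weakening the bound.
\end{remark}

\section{The same contrasts price a private count}\label{sec:dp}

A \emph{counter} is a randomised map $\mathcal M:\{0,1\}^T\to\mathbb R^T$. It may see the whole stream before answering. It is \emph{$(\varepsilon,\delta)$-private} if
\[
\Prob(\mathcal M(x)\in E)\le e^\varepsilon\,\Prob(\mathcal M(x')\in E)+\delta
\]
for every event $E$ and all streams $x,x'$ differing in one position. Its error at time $t$ is $\mathrm{err}_t:=\mathcal M(x)_t-\sum_{u\le t}x_u$.

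Changing one input adds a step to the true counts, and the error must conceal that step. Lemma~\ref{lem:contrast} therefore applies. Since the question is now about typical times, no replay is needed.

\begin{theorem}[The typical error]\label{thm:dp}
There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $T^{-1/2}\le\varepsilon\le1$ and $0\le\delta\le e^{-8}\varepsilon$. Put
\[
\mathcal E:=\frac{\log T}{\varepsilon}\sqrt{\min\{\log T,\ \log(\varepsilon/\delta)\}},
\]
where $\log(\varepsilon/0)=\infty$. Every $(\varepsilon,\delta)$-private counter has an input on which
\[
\frac1T\sum_{t=1}^T\Prob\big(|\mathrm{err}_t|>c\,\mathcal E\big)\ge\frac1{768}.
\]
\end{theorem}

\begin{corollary}[The tree mechanism has the optimal order]\label{cor:dp}
Suppose also that $\delta\le\varepsilon^2$. The minimax mean absolute error is then $\Theta(\mathcal E)$, and the minimax mean squared error is $\Theta(\mathcal E^2)$. At $\delta=0$ these are $\Theta(\varepsilon^{-1}\log^{3/2}T)$ and $\Theta(\varepsilon^{-2}\log^3T)$. The rates are the same for online counters.
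\end{corollary}

\section{Limitations and open problems}\label{sec:limits}

\textbf{1. The offset must be constant.} The algorithm commits at rare places. A decoy free to vary its gap could imitate the reference near those places at little cost. We claim nothing about such decoys, or about stateful policies in general.

\textbf{2. The constants are poor.} The theorems determine orders of growth, and our horizons $T_0$ are far beyond any application. We do not determine the leading constants, or the regret for $p<T^{-1/500}$.

\textbf{3. The counting bound concerns typical times.} It is not claimed to be sharp for the maximum error over all times.

\section{Conclusion}
\textbf{A bounded sequence can hide an offset of order $1/\log^2T$, and no more.} One logarithm comes from the bounded replay, which reaches places where the block means vary by $O(1/\log T)$. The other comes from waiting for a rare, favourable score.

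\textbf{The same statistics bound the accuracy of private counts.} At typical places the first logarithm becomes a square root. This gives the error $\log^{3/2}T$ under pure privacy.

\appendix
\section{Proofs}\label{app:proofs}

We use two forms of the Azuma--Hoeffding inequality. If each of $n$ successive events has conditional probability at most $q$, then at least $(q+a)n$ of them occur with probability at most $e^{-2a^2n}$. A sum of $n$ martingale differences bounded by $h$ is at least $h\sqrt{2kn}$ with probability at most $e^{-k}$.

\begin{proof}[Proof of Lemma~\ref{lem:contrast}]
Each formula is linear, with coefficients summing to zero.

(i) The step $H_s$ has mean $0$ on the children before $i_j$ and mean $1$ on those after it. No formula uses child $i_j$ itself. Substitution gives $1$ in all four cases.

(ii) The earlier digits fix $B_j$. The six equally likely values of the contrast then have the form $0,\alpha,\beta,-\alpha,-\beta,0$.

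(iii) Subtract $\min_im_i$ from all six means. They become nonnegative with sum $6d_j$. Every coefficient has modulus at most $2$, so $|C_j|\le12d_j$.

Next put $v_j:=\frac16\sum_i(m_i-\bar m_j)^2$. The squared coefficients sum to at most $6$, so Cauchy--Schwarz gives $C_j^2\le36v_j$. With $\bar m_{n+1}:=y_s$, the sequence $(\bar m_j)$ is a martingale under $\Prob_s$ whose increments have conditional variances $v_j$. Hence $\E_s\sum_jv_j=\mathrm{Var}(y_s)\le\|y\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Every digit has conditional $Q$-probability at most $\Lambda/6$, which gives the density bound. By \eqref{eq:cvar},
\[
\E_Q[\bar m_{j+1}-\bar m_j\mid i_1,\dots,i_{j-1}]=(\Lambda-1)d_j .
\]
Sum over $j$ and use $\bar m_{n+1}-\bar m_1\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
If $S>0$, at least $n/2$ contrasts are positive. By Lemma~\ref{lem:contrast}~(ii), this has probability at most $e^{-2(1/6)^2n}=e^{-n/18}$.

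For the second bound, call level $j$ \emph{rough} if $12d_j>\theta$. By Lemma~\ref{lem:replay}, the expected number of rough levels under $Q$ is at most $12/(\gamma\theta)=n/48$. So more than $n/12$ levels are rough with $Q$-probability at most $1/4$.

Each level is inactive with conditional $Q$-probability at most $\Lambda/3=5/12-0.08$. So more than $5n/12$ levels are inactive with $Q$-probability at most $e^{-0.0128n}\le1/4$.

Outside these two events, at least $\lceil n/2\rceil$ levels are active and not rough. Each has contrast at least $-\theta$, by Lemma~\ref{lem:contrast}~(iii). Thus $Q(S\ge-\theta)\ge1/2$, and
\[
\Prob_s(S\ge-\theta)\ge\tfrac12\Lambda^{-n}\ge\tfrac12e^{-\gamma n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix a complete trial and condition on reaching it. Let $y\in[0,1]^N$ be the cell averages of $r$ on that trial. Let $I$ and $I'$ be the arms after its two redraws. They are independent of each other, of $s$ and of the past, and each equals $0$ with probability $\pi$. When $s=1$, take $I$ to be an independent dummy variable. Given $(s,I,I')$, the observed vector $x$ has mean
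\[
\bar x=y-\Delta I+JH_s,\qquad J:=\Delta(I-I').
\]
By \eqref{eq:equiv}, $S(\bar x,s)=S(y,s)+J$.

\emph{Acceptance without noise.} Put $\phi(J):=\E_s\,w(S(y,s)+J)$, a nondecreasing function. Since $\lambda\theta=\gamma n$, Theorem~\ref{thm:tails} gives
\begin{equation}\label{eq:phi0}
\phi(0)\ge w(-\theta)\cdot\tfrac12e^{-\gamma n}=\tfrac12e^{-3\gamma n}.
\end{equation}
Let $\rho:=\exp(-\min\{\lambda\Delta,\gamma n\})$. For $u\le0$ we have $w(u)\le\rho\,w(u+\Delta)$. Splitting on the sign of $S(y,s)$, we obtain
\[
\phi(0)\le\rho\,\phi(\Delta)+e^{-n/18}.
\]
By \eqref{eq:phi0}, $e^{-n/18}\le e^{-4\gamma n}\le2e^{-\gamma n}\phi(\Delta)\le2\rho\,\phi(\Delta)$. Therefore
\begin{equation}\label{eq:ratio}
\phi(0)\le3\rho\,\phi(\Delta).
\end{equation}

\emph{The noise.} Each cell averages $n^5$ independent rewards. Given $(s,I,I')$, Hoeffding's inequality shows that $\|x-\bar x\|_\infty\le2/n^2$, except with probability at most $2\cdot6^ne^{-8n}\le e^{-n}$. On this event each contrast changes by at most $8/n^2$. So does the score when it is finite, and its finiteness depends only on $s$. The function $\log w$ is $\lambda$-Lipschitz and $8\lambda/n^2\le\log2$, so $w$ changes by a factor of at most $2$. Given $(I,I')$, the acceptance probability therefore lies between $\phi(J)/4$ and $2\phi(J)+e^{-n}$.

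\emph{The error.} If $I'=1$ then $J\le0$. Also $e^{-n}\le\phi(0)$ by \eqref{eq:phi0}. Hence
\[
\Prob(\text{accept},\,I'=1)\le3(1-\pi)\phi(0),\qquad
\Prob(\text{accept},\,I'=0)\ge\tfrac14\pi(1-\pi)\phi(\Delta).
\]
By \eqref{eq:ratio}, the first probability is at most $36\rho/\pi\le72\rho/p$ times the second. Multiply by the probability of reaching the trial and sum over trials. The probability of committing to the reference is at most one, so the stated bound follows.

\emph{The duration.} Since $\Prob(I=I')\ge1/2$, every complete trial accepts with conditional probability at least $\phi(0)/8\ge e^{-3\gamma n}/16$. The expected number of trials begun is therefore at most $16e^{3\gamma n}$. For $n\ge250$, their expected total length is at most
\[
16n^5(6e^{0.03})^n\le7^n\le\sqrt T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\beta:=1/(32\ell)$. Give every dyadic subinterval $D$ of $\{1,\dots,2^{\ell-1}\}$ an independent Laplace variable $\xi_D$, with density $e^{-|u|/\beta}/(2\beta)$. Set
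\[
r_t:=\tfrac12+\sum_{D\ni t}\xi_D ,
\]
a sum with $\ell$ random terms. Since $\E e^{\pm\xi_D/(2\beta)}=4/3$, Markov's inequality and a union bound give
\[
\Prob\Big(\max_t|r_t-\tfrac12|>\tfrac14\Big)\le2^\ell(4/3)^\ell e^{-4\ell}\le20^{-\ell}.
\]
Off this event the instance is consistent, and we take the law of $r$ conditioned on its complement. Extend the player measurably to observations outside $[0,1]$. It suffices to prove $\Prob(A_t=1)\ge\omega\,\Prob(A_t=0)$ under the unconditioned law. By fixing her random bits, we may assume that the player is deterministic.

Any final segment $\{s,\dots,2^{\ell-1}\}$ is a disjoint union of at most $\ell$ dyadic intervals. Adding $\Delta$ to their variables adds $\Delta H_s$ to $r$. It changes the joint Laplace density by a factor of at most $e^{\ell\Delta/\beta}$. So for every Borel set $X$,
\begin{equation}\label{eq:shift}
\Prob(r\in X+\Delta H_s)\ge e^{-32\Delta\ell^2}\,\Prob(r\in X).
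\end{equation}

Fix actions $\mathbf a=(a_1,\dots,a_t)$. Let $X_{\mathbf a}\subseteq\mathbb R^{t-1}$ be the set of observation sequences on which the player chooses them. For an arm sequence $\mathbf b=(b_0,\dots,b_t)$, let $P_{\mathbf a}(\mathbf b)$ be its probability when those actions are prescribed. The probability that the game produces both $\mathbf a$ and $\mathbf b$ is
\[
P_{\mathbf a}(\mathbf b)\;\Prob\big((r_u)_{u<t}\in X_{\mathbf a}+\Delta(b_u)_{1\le u<t}\big).
\]
Suppose $b_t=0$ and $P_{\mathbf a}(\mathbf b)>0$. Let $s$ be the round of the last switch, or $0$ if there is none. Define $\mathbf b'$ by changing $b_s,\dots,b_t$ from $0$ to $1$. For fixed $\mathbf a$, this map is injective.

If $s\ge1$, then necessarily $b_{s-1}=1$, so $P_{\mathbf a}(\mathbf b')/P_{\mathbf a}(\mathbf b)=(1-p)/p$. If $s=0$, the ratio is $1/p$. By \eqref{eq:shift}, applied at $\max\{s,1\}$, the pair $(\mathbf a,\mathbf b')$ is at least $\omega$ times as likely as $(\mathbf a,\mathbf b)$. Sum over $\mathbf a$ and $\mathbf b$.
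\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:time}]
For $K\ge e$ and $\Delta\ge0$, we have $\Delta\min\{1,Ke^{-\lambda\Delta}\}\le(\log K)/\lambda$. Proposition~\ref{prop:upper} therefore bounds the regret by
\[
\sqrt T+\frac{T\log(72/p)}{\lambda}+\frac{72\,T}{p}e^{-\gamma n}.
\]
Here $\lambda\asymp\log^2T$ and $e^{-\gamma n}\le2T^{-1/400}$. For $p\ge T^{-1/500}$ the last term is $O(T^{1-1/2000})$. This proves the upper bounds.

For $T^{-1/500}\le p\le1/2$, apply Proposition~\ref{prop:lower} with $\Delta=\log(1/p)/(32\ell^2)\le1/4$. Then $\omega=1-p\ge1/2$, so some instance has regret at least $\Delta T/4$. For any fixed $p\in(0,1)$, take $\Delta=1/(32\ell^2)$ instead, which makes $\omega$ a positive constant.

For the corollary, let $p=1/2$. If $32\Delta\ell^2\le1$, Proposition~\ref{prop:lower} gives $\Prob(A_T=1)\ge1/(1+e)-1/20>0.1$ on some instance. Conversely, Proposition~\ref{prop:upper} and Markov's inequality give
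\[
\Prob(A_T=1)\le T^{-1/2}+144\exp\big(-\min\{\lambda\Delta,\gamma n\}\big).
\]
This is at most $0.1$ once $\log T$ is a sufficiently large multiple of $\Delta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
In this proof $n:=\lfloor\frac14\log_6T\rfloor$, $N:=6^n$ and $R:=\lfloor T/(2N)\rfloor$. Put
\[
k:=\min\Big\{\frac n{576},\ \log\frac\varepsilon\delta\Big\},\qquad
g:=\Big\lceil\frac k{4\varepsilon}\Big\rceil,\qquad
h:=\frac g{12}\sqrt{\frac nk},\qquad
V:=\frac{h\sqrt n}{48}.
\]
For $T\ge T_0$ these satisfy
\[
k\ge8,\qquad \varepsilon g\le\tfrac38k,\qquad g\le\min\{h/2,\ V/2,\ R/10\},\qquad NR\ge T/4 .
\]
Also $V/2\ge n\sqrt k/(4608\varepsilon)\ge c\,\mathcal E$. Suppose for a contradiction that, on every input, the expected fraction of times with $|\mathrm{err}_t|>V/2$ is below $1/768$.

\emph{Random inputs.} Cut the first $2NR$ times into $N$ cells of length $2R$. For $u\in\{0,\dots,R-1\}^N$, form the stream whose $i$-th cell begins with $u_i$ ones and whose other entries are zero. Read the output at one common position in the second half of every cell. Call the resulting vector $M(u)\in\mathbb R^N$. The true counts at those times are $\sigma(u)_i=u_1+\dots+u_i$.

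Let $u$ be uniform and put $z:=M(u)-\sigma(u)$. The second halves cover at least $T/4$ times. So the common position can be fixed in such a way that
\begin{equation}\label{eq:few}
\frac1N\sum_i\Prob(|z_i|>V/2)\le\frac1{192}.
\end{equation}
Let $s$ be uniform on $\{1,\dots,N\}$, independently of $(u,z)$.

\emph{The test.} Write $[\,\cdot\,]_a$ for clipping to $[-a,a]$, applied coordinatewise to vectors. Define
\[
F(y,s):=\sum_{j=1}^n\big[C_j([y]_V,s)\big]_h,\qquad
\tau:=h\sqrt{2kn}=\frac{\sqrt2}{12}\,gn .
\]
Given $z$, the summands of $F(z,s)$ are martingale differences by Lemma~\ref{lem:contrast}~(ii). Hence
\begin{equation}\label{eq:null}
\Prob(F(z,s)\ge\tau)\le e^{-k},\qquad \Prob(F(z,s)\le-\tau)\le e^{-k}.
\end{equation}

\emph{A step triggers the test.} Define $b_i:=1-([z_i+g]_V-[z_i]_V)/g$. Then $0\le b_i\le1$, and $b_i=0$ whenever $|z_i|\le V/2$. Moreover,
\[
[z+gH_s]_V=[z]_V+gH_s-g\,bH_s .
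\]
Let $\bar b_j$ be the mean of $b$ on $B_j$. Since $0\le bH_s\le b$, Lemma~\ref{lem:contrast}~(iii) gives $|C_j(bH_s,s)|\le12\bar b_j$.

Let $G$ count the active levels with $|C_j([z]_V,s)|\le h/2$. Clipping is nondecreasing and $1$-Lipschitz, and $g\le h/2$. So Lemma~\ref{lem:contrast}~(i) yields
\[
F(z+gH_s,s)\ge F(z,s)+gW,\qquad W:=G-12\sum_j\bar b_j .
\]
On average $2n/3$ levels are active. By Lemma~\ref{lem:contrast}~(iii), the expected number of levels with $|C_j([z]_V,s)|>h/2$ is at most $144V^2/h^2=n/16$. By \eqref{eq:few}, $12\,\E\sum_j\bar b_j\le n/16$. Thus $\E W\ge13n/24$. Since $W\le n$, it follows that $\Prob(W\ge n/3)\ge5/16$. Now $gn/3\ge2\tau$, so \eqref{eq:null} gives
\begin{equation}\label{eq:power}
\Prob\big(F(z+gH_s,s)\ge\tau,\ u_s\ge g\big)\ge\frac5{16}-e^{-8}-\frac1{10}>\frac15 .
\end{equation}

\emph{Privacy forbids this.} When $u_s\ge g$, let $u'$ be $u$ with its $s$-th coordinate reduced by $g$. Then $z+gH_s=M(u)-\sigma(u')$, and the two streams differ in $g$ positions. Apply privacy $g$ times, using $\sum_{i<g}e^{i\varepsilon}\le e^{\varepsilon g}/\varepsilon$. For each fixed $(u,s)$ this gives
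\[
\Prob\big(F(M(u)-\sigma(u'),s)\ge\tau\big)
\le e^{\varepsilon g}\Big(\Prob\big(F(M(u')-\sigma(u'),s)\ge\tau\big)+\frac\delta\varepsilon\Big).
\]
The map $(u,s)\mapsto(u',s)$ is injective and the law of $(u,s)$ is uniform. Averaging and using \eqref{eq:null}, we bound the left side of \eqref{eq:power} by
\[
e^{3k/8}\big(e^{-k}+\delta/\varepsilon\big)\le2e^{-5k/8}\le2e^{-5}<\tfrac15 .
\]
This contradicts \eqref{eq:power}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
The lower bounds follow from Theorem~\ref{thm:dp} by Markov's inequality.

For the upper bounds, use the online tree mechanism \cite{dnpr,css}. It adds independent noise to the count of each dyadic interval. Every input belongs to $O(\log T)$ intervals, and every running count is a sum of $O(\log T)$ interval counts. Laplace noise of scale $O(\varepsilon^{-1}\log T)$ gives pure privacy, with error variance $O(\varepsilon^{-2}\log^3T)$. Gaussian noise of variance $O(\varepsilon^{-2}\log T\log(1/\delta))$ gives $(\varepsilon,\delta)$-privacy, with error variance $O(\varepsilon^{-2}\log^2T\log(1/\delta))$.

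For $\delta\le\varepsilon^2$ we have $\log(1/\delta)\le2\log(\varepsilon/\delta)$. The better of the two mechanisms therefore has mean squared error $O(\mathcal E^2)$, and hence mean absolute error $O(\mathcal E)$.
\end{proof}

\end{document}
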